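\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{La}[Tm]{Lemma}
\newtheorem{Pn}[Tm]{Proposition}
\newtheorem{Cy}[Tm]{Corollary}
\newtheorem{Dn}[Tm]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathscr H}
\newcommand{\I}{\mathbf I}
\newcommand{\w}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\step}[2]{\par\medskip STEP #1: {\sl #2}\par\medskip}

\begin{document}
\title[Rational Wick systems]{Rational Wick systems: A sample path approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sample paths of causal discrete time Wick convolution systems whose impulse response consists of square integrable random variables, and whose transfer function is rational in the delay variable and in finitely many noise variables. We prove a dichotomy. If the transfer function is polyharmonic in the noise variables, almost every sample of the impulse response is that of a finite dimensional system. If it is not, the impulse response almost surely grows like $(n!)^\kappa$, in the sense of an upper limit and up to exponential factors, where $\kappa$ is a positive nonrandom rational number. Among such systems which are stable in the Kondratiev sense, we characterize those whose samples are BIBO stable with probability one, with positive probability, and with probability zero. We also consider Gaussian state matrices, feedback, and the continuous time case.
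\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper asks what is seen in a single run of a linear stochastic system defined by the Wick product, and answers the question for rational systems. We first recall the nonrandom situation. A causal time-invariant system is given by
\[
y_n=\sum_{m=0}^n h_{n-m}u_m,\qquad n=0,1,\ldots,
\]
and is BIBO (bounded input bounded output) stable if and only if $\sum|h_n|<\infty$. For finite dimensional systems the poles decide the matter.

\begin{Tm}\label{classical}
Let $\sum h_n\zeta^n=p(\zeta)/q(\zeta)$, where $p$ and $q(\zeta)=\prod_i(1-\la_i\zeta)$ are coprime polynomials, and let $\rho=\max_i|\la_i|$, with $\rho=0$ if $q=1$. Then $\limsup|h_n|^{1/n}=\rho$, and the system is BIBO stable if and only if $\rho<1$.
\end{Tm}

Alpay and Levanony \cite{AL} allow the $h_n$ to be random, and consider
\begin{equation}\label{system}
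y_n=\sum_{m=0}^n h_{n-m}\lozenge u_m,\qquad n=0,1,\ldots,
\end{equation}
where $\lozenge$ is the Wick product. The Hermite transform $\I$ turns \eqref{system} into multiplication by the transfer function
\[
\HH(\zeta,z)=\sum_{n=0}^\infty\zeta^nP_n(z),\qquad P_n=\I(h_n).
\]
They characterize BIBO stability in the norms of the Kondratiev space of stochastic distributions, and single out the case where $\HH$ is a rational function of $\zeta$ and of finitely many variables $z_1,\ldots,z_N$. These variables stand for independent standard Gaussian random variables $\xi=(\xi_1,\ldots,\xi_N)$. The later state space theory \cite{ALP}, the theory of algebras with a V\r{a}ge inequality \cite{AS}, and the Wiener filter of \cite{AP} also use norms of this kind. A recurring conclusion is that the system inherits its properties from its average, obtained at $z=0$.

When the $h_n$ are ordinary random variables and the input is nonrandom, \eqref{system} reads $y_n(\w)=\sum h_{n-m}(\w)u_m$. One can then ask for the probability of the event
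\[
\Omega_{\rm st}=\Big\{\w:\ \sum_n|h_n(\w)|<\infty\Big\},
\]
on which the sample system is BIBO stable. The Kondratiev norms do not answer this question. The system $y_n=\xi_1\lozenge y_{n-1}+u_n$ is stable in these norms, but $h_n$ is the $n$-th Hermite polynomial in $\xi_1$, which oscillates with an amplitude of about $\sqrt{n!}$; see \cite[\S8.22]{Sz}. If $\xi_1$ is replaced by $\xi_1+i\xi_2$, the variance of $h_n$ still grows factorially. Now, however, $h_n=(\xi_1+i\xi_2)^n$, and $\Omega_{\rm st}$ has positive probability.

We show that the Laplacian $\Delta=\sum_{j=1}^N\partial^2/\partial z_j^2$ accounts for the difference, for all systems of the following class.

\begin{Dn}\label{rational}
The system \eqref{system} is called rational if each $h_n$ is a square integrable random variable, and $\HH$ is the Taylor series of a rational function of $\zeta,z_1,\ldots,z_N$ whose denominator does not vanish at the origin. It is called polyharmonic if moreover $\Delta^m\HH=0$ for some $m\geq1$.
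\end{Dn}

For a rational system the $P_n$ are polynomials, and in lowest terms
\begin{equation}\label{pq}
\HH=\frac pq,\qquad q(\zeta,z)=\prod_i\big(1-\la_i(z)\zeta\big);
\end{equation}
see Lemma \ref{fatou}. We call the $\la_i(z)$ the {\sl modes}, and set $\rho(z)=\max_i|\la_i(z)|$. We say that the poles are {\sl nonrandom} if $q$ does not depend on $z$. For a polynomial $P\neq0$ let $K(P)$ be the largest $m$ with $\Delta^mP\neq0$, and let $K(0)=0$. The {\sl factorial exponent} of the system is
\[
\kappa=\limsup_{n\to\infty}\frac{K(P_n)}{n}.
\]
Our main result is the counterpart of Theorem \ref{classical}.

\begin{Tm}\label{main}
For every rational system the following hold.\\
$(a)$ The number $\kappa$ is rational, and $\kappa=0$ if and only if the system is polyharmonic.\\
$(b)$ If $\kappa>0$, then almost surely
\[
0<\limsup_{n\to\infty}\left(\frac{|h_n(\w)|}{(n!)^\kappa}\right)^{1/n}<\infty.
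\]
$(c)$ If $\kappa=0$, then almost surely $\sum h_n(\w)\zeta^n$ is a rational function of $\zeta$, and
\[
\limsup_{n\to\infty}|h_n(\w)|^{1/n}=\rho(\xi(\w)).
\]
\end{Tm}

\begin{Tm}\label{tri}
Consider a rational system which is BIBO stable in one of the Kondratiev norms. Then:\\
$(a)$ $\PP(\Omega_{\rm st})=1$ if and only if the poles are nonrandom.\\
$(b)$ $0<\PP(\Omega_{\rm st})<1$ if and only if the poles are random and the system is polyharmonic.\\
$(c)$ $\PP(\Omega_{\rm st})=0$ if and only if the system is not polyharmonic.
\end{Tm}

Case $(c)$ is the usual one. It contains the ARMA models with real, jointly Gaussian autoregressive coefficients and random poles. Moreover, constant feedback around a real, strictly causal, random rational plant produces a system which is not polyharmonic, for all but finitely many gains. Case $(b)$ is related to harmonic morphisms and to quaternionic random matrices, and can depend on the parity of $N$. For instance, for $N\geq2$ the samples of the real system
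\begin{equation}\label{parity}
y_n=2\xi_1\lozenge y_{n-1}-(\xi_1^2+\cdots+\xi_N^2-N)\lozenge y_{n-2}+u_n
\end{equation}
are stable with positive probability if and only if $N=4,6,8,\ldots$.

To our knowledge, sample path results were available only where $h_n$ can be expressed through classical orthogonal polynomials. Lanconelli \cite{La} studies high Wick powers, but after rescaling and in mean square. Moments do not give the lower bound in Theorem \ref{main}; we will see an example where $\kappa=2/3$ and $(\E|h_n|^2)^{1/2}\geq n!$. The difficulty is cancellation. When $P_n=P^n$, the number $h_n(\w)$ is the $n$-th moment of the complex polynomial $P(\xi(\w)+i\eta)$ in an auxiliary Gaussian vector $\eta$. The vanishing of such moments is the subject of the Gaussian moments conjecture \cite{DEZ}, recently disproved \cite{Lo}, and the vanishing of iterated Laplacians of $P^n$ is tied to the Jacobian problem \cite{Zh}. We do not use these results.

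Three ideas in the proof come from elsewhere. Pizzetti's formula for spherical means has been used in \cite{Ly,Mi} to study divergent solutions of the heat equation. There the expansion is in the time variable, so that different powers of $\Delta$ are never added together, as they are here. Lower bounds for moments were derived from the singularities of a period integral by Duistermaat and van der Kallen \cite{DK}. Finally, it is standard to study the support of a series through the initial forms of a differential equation; see \cite{SST}.

Seven sections follow. Section 2 describes the setting. Section 3 contains an uncertainty principle which limits the cancellation, and Section 4 studies the numbers $K(P_n)$. Theorems \ref{main} and \ref{tri} are proved in Section 5. Section 6 is devoted to polyharmonic systems, Section 7 to feedback, and Section 8 to continuous time.

We assume $N\geq2$, adding a dummy variable if needed. The gradient $\nabla$ acts on $z$, and $v\cdot v=\sum v_j^2$, with no conjugation. We write $(\nu)_k=\nu(\nu+1)\cdots(\nu+k-1)$. For a polynomial $P$, $\|P\|$ is the maximum of $|P|$ on the closed unit polydisk, so that
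\begin{equation}\label{growth}
|P(z)|\leq R^{\deg P}\|P\|\quad\text{if }R\geq1\text{ and }\max_j|z_j|\leq R.
\end{equation}

\section{Rational systems in the white noise space setting}

We follow \cite{HOUZ} and \cite{AL}. The complex white noise space $\mathcal W=\mathbf L_2(\Omega,\mathcal F,\PP)$ is generated by independent standard Gaussian variables $\xi_1,\xi_2,\ldots$. It has an orthogonal basis $H_\alpha=\prod_j{\rm He}_{\alpha_j}(\xi_j)$, where ${\rm He}_m$ is the monic Hermite polynomial, $\alpha$ runs over the finitely supported multi-indices, and $\E|H_\alpha|^2=\alpha!$. One sets
\[
H_\alpha\lozenge H_\beta=H_{\alpha+\beta},\qquad \I(H_\alpha)=z^\alpha .
\]
The Kondratiev space is the union of the Hilbert spaces $\mathcal H_k$, $k=1,2,\ldots$, with norms
\[
\Big\|\sum c_\alpha H_\alpha\Big\|_k^2=\sum|c_\alpha|^2\prod_j(2j)^{-k\alpha_j}.
\]
The system \eqref{system} is {\sl BIBO stable in $\mathcal H_k$} if $\sup_n\|y_n\|_k\leq M\sup_n\|u_n\|_k$ for some $M$ and all inputs.

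For a polynomial $P$ we set
\[
\widetilde P=e^{-\Delta/2}P=\sum_{m\geq0}\frac{(-1)^m}{2^mm!}\Delta^mP.
\]
This operation takes $z_j^m$ to ${\rm He}_m(z_j)$. Therefore
\begin{equation}\label{inverse}
\I^{-1}(P)=\widetilde P(\xi).
\end{equation}

\begin{La}\label{fatou}
For a rational system the $P_n$ are polynomials, and $\HH=p/q$ with $p,q$ coprime in $\C[\zeta,z]$ and $q(0,z)=1$. The polynomials $p(\cdot,z)$ and $q(\cdot,z)$ are coprime for $z$ outside a proper algebraic set. There is a constant $C$ such that
\begin{equation}\label{size}
\deg P_n\leq C(n+1),\qquad\|P_n\|\leq C^{n+1}.
\end{equation}
\end{La}

{\bf Proof:} The function $P_n$ is rational, and it is entire because $h_n\in\mathcal W$. So it is a polynomial. We now use a classical argument of Fatou. Write $\HH=p/q$ in lowest terms. By Gauss's lemma there are $a,b\in\C[\zeta,z]$ such that $ap+bq=r(z)\neq0$. This gives the claim on $p(\cdot,z)$ and $q(\cdot,z)$, and shows that $q\,(a\HH+b)=r$ in $\C[z][[\zeta]]$.

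An irreducible factor $f$ of $r$ does not divide $q$, since it would then divide $p=q\HH$. As $(\C[z]/(f))[[\zeta]]$ has no zero divisors, $f$ divides $a\HH+b$. Cancelling the factors of $r$ one at a time, we find that $q$ is invertible in $\C[z][[\zeta]]$. Hence $q(0,z)$ is a nonzero constant, which we normalize to be $1$. The relation $q\HH=p$ is now a monic linear recursion for the $P_n$ with fixed polynomial coefficients, and \eqref{size} follows by induction.\qed\medskip

Conversely, every quotient of polynomials $p/q$ with $q(0,z)=1$ defines a rational system. Thus the rational systems are the state space systems of \cite{ALP} with one input and one output whose matrices are polynomials in $\xi$. Their stability in the Kondratiev sense is decided at $z=0$.

\begin{Pn}\label{kond}
A rational system is BIBO stable in $\mathcal H_k$ for some $k$ if and only if $\rho(0)<1$.
\end{Pn}

{\bf Proof:} If $\rho(0)<1$, there are $R>1$ and $\delta>0$ such that $q\neq0$ for $|\zeta|\leq R$ and $|z_j|\leq\delta$. The coefficient of $z^\alpha$ in $P_n$ is then $O(R^{-n}\delta^{-|\alpha|})$. Since $\|H_\alpha\lozenge u\|_k\leq2^{-k|\alpha|/2}\|u\|_k$, the norms of the operators $u\mapsto h_n\lozenge u$ on $\mathcal H_k$ are summable as soon as $2^{-k/2}<\delta$.

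Conversely, assume stability in $\mathcal H_k$. For $z$ in the polydisk $|z_j|<(2j)^{-k/2}$, $j\leq N$, the functional $F\mapsto\I(F)(z,0,0,\ldots)$ is bounded on $\mathcal H_k$. Taking nonrandom inputs, we see that the system with impulse response $(P_n(z))$ is BIBO stable. By Theorem \ref{classical} and Lemma \ref{fatou}, $\rho<1$ almost everywhere in the polydisk. The function $\rho$ is plurisubharmonic, being the spectral radius of a companion matrix which is analytic in $z$; see \cite{Ve}. The mean value inequality gives $\rho(0)<1$.\qed

\section{An uncertainty principle for the Hermite transform}

Let $\sigma$ be the uniform probability on the unit sphere $S$ of $\R^N$. Pizzetti's formula (see for instance \cite{Ly}) states that, for a polynomial $P$,
\begin{equation}\label{pizzetti}
\int_SP(z+r\theta)\,d\sigma(\theta)=\sum_{k\geq0}\mu_k(P;z)\,r^{2k},\qquad
\mu_k(P;z)=\frac{\Delta^kP(z)}{4^kk!\,(N/2)_k}.
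\end{equation}
In this notation,
\begin{equation}\label{alternating}
\widetilde P(z)=\sum_{k=0}^{K(P)}(-2)^k(N/2)_k\,\mu_k(P;z).
\end{equation}
The last term of this sum can be cancelled by the preceding ones. The next theorem shows that this requires $P$ to be very large.

\begin{Tm}\label{uncertainty}
There is a constant $C$, depending only on $N$, with the following property. If $P$ has degree at most $D$ and $K=K(P)$, then
\begin{equation}\label{upper}
\|\widetilde P\|\leq C^{D+1}K!\,\|P\|,
\end{equation}
and, for every $x\in\R^N$ with $|x|\leq1$,
\begin{equation}\label{lower}
K!\,|\mu_K(P;x)|^2\leq C^{D+1}\|P\|\,\|\widetilde P\|.
\end{equation}
\end{Tm}

{\bf Proof:} By \eqref{pizzetti}, \eqref{growth} and Cauchy's inequality on the circle $|r|=1$, we have $\|\mu_k(P;\cdot)\|\leq2^D\|P\|$. Since $2^k(N/2)_k\leq N^kk!$ and $K\leq D/2$, \eqref{upper} follows from \eqref{alternating}. The proof of \eqref{lower} takes four steps.

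\step{1}{If $F(w)=\sum_{k=0}^K\alpha_k(w-1)^k=\sum_{k=0}^K\beta_kw^k$ and $1\leq t\leq K$, then
\[
|\alpha_K|\leq2^K\Big(\sum_{k\leq K-t}|\alpha_k|+\sum_{k<t}|\beta_k|\Big).
\]}

Integration on a large circle shows that $\alpha_K$ is the sum of the residues of $F(w)w^{-t}(w-1)^{-(K+1-t)}$. The residues at $1$ and at $0$ are, respectively,
\[
\sum_{k\leq K-t}\pm\binom{K-1-k}{t-1}\alpha_k\qquad\text{and}\qquad\sum_{k<t}\pm\binom{K-1-k}{t-1-k}\beta_k .
\]

\step{2}{We reduce the operator $e^{-\Delta/2}$ to a translation.}

Let $Y$ run over an orthonormal basis of $\mathbf L_2(S,\sigma)$ made of homogeneous harmonic polynomials, and let $s=z\cdot z/2$. There are unique finite expansions
\[
P=\sum_{Y,k}a_{Y,k}\,Ys^k,\qquad\widetilde P=\sum_{Y,k}b_{Y,k}\,Ys^k;
\]
see \cite[Chapter 5]{ABR}. If $Y$ has degree $l$ and $\nu=l+N/2$, then
\begin{equation}\label{ladder}
\tfrac12\Delta(Ys^k)=k(k+\nu-1)\,Ys^{k-1}.
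\end{equation}
In particular only indices $k\leq K$ occur. Fix $Y$ and drop it from the notation. By \eqref{ladder}, the substitution $Ys^k\mapsto(\nu)_kw^k$ turns $\Delta/2$ into $d/dw$. Hence
\begin{equation}\label{translation}
\sum_{k=0}^K(\nu)_k\,a_k(w-1)^k=\sum_{k=0}^K(\nu)_k\,b_kw^k .
\end{equation}
Moreover, the polynomial
\[
\int_SP(r\theta)\overline{Y(\theta)}\,d\sigma(\theta)=\sum_k2^{-k}a_kr^{l+2k}
\]
is bounded by $\|P\|$ for $|r|=1$. Arguing in the same way for $\widetilde P$, we obtain
\begin{equation}\label{coef}
|a_k|\leq2^K\|P\|,\qquad|b_k|\leq2^K\|\widetilde P\|.
\end{equation}

\step{3}{For every $Y$ it holds that $K!\,|a_K|^2\leq4\cdot128^K\|P\|\,\|\widetilde P\|$.}

Since $\nu\geq1$, we have $(\nu)_K/(\nu)_k\geq(K-k)!$. Step 1, \eqref{translation} and \eqref{coef} therefore give
\begin{equation}\label{split}
|a_K|\leq8^K\left(\frac{\|P\|}{t!}+\frac{\|\widetilde P\|}{(K+1-t)!}\right),\qquad1\leq t\leq K.
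\end{equation}
Let $t$ be the largest integer in $\{0,\ldots,K\}$ such that
\[
|a_K|\leq2\cdot8^K\,\frac{\|P\|}{t!}.
\]
It exists by \eqref{coef}. Then also
\[
|a_K|\leq2\cdot8^K\,\frac{\|\widetilde P\|}{(K-t)!}.
\]
For $t<K$ this follows from \eqref{split} with $t+1$ in place of $t$, in which the first term is less than $|a_K|/2$. For $t=K$ it follows from $a_K=b_K$ and \eqref{coef}. We multiply the two inequalities and use $K!\leq2^Kt!(K-t)!$.

\step{4}{We sum over $Y$.}

By \eqref{ladder},
\[
\mu_K(P;x)=2^{-K}\sum_Y\frac{(l+N/2)_K}{(N/2)_K}\,a_{Y,K}\,Y(x),
\]
where only degrees $l\leq D-2K$ occur. The quotient is at most $\binom{l+K}{K}\leq2^D$. On the sphere, the sum of $|Y|^2$ over the basis elements of degree at most $D$ is equal to their number, which is at most $(D+1)^N$. Thus $\sum_Y|Y(x)|\leq(D+1)^N$ for $|x|\leq1$, and \eqref{lower} follows from Step 3.\qed

\section{The regularity theorem and the factorial exponent}

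To apply \eqref{lower} we must know that the top coefficient $\mu_{K(P_n)}(P_n;x)$ is at least exponentially large for infinitely many $n$. We use the regularity theorem for Picard--Fuchs equations, due to Nilsson, Griffiths and Deligne; see \cite{Ni}, \cite[Chapter II, \S7]{De} and \cite{Ka}. We need only the following case.

\begin{Tm}\label{regular}
Let $U,V\in\C[t,y_1,\ldots,y_m]$, and let $\Gamma$ be a compact smooth $m$-cycle in $\C^m$ such that $V(t,y)\neq0$ for $y\in\Gamma$ and $|t|<\varepsilon$. Then
\[
f(t)=\int_\Gamma\frac{U(t,y)}{V(t,y)}\,dy_1\wedge\cdots\wedge dy_m,\qquad|t|<\varepsilon,
\]
satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients, all of whose singular points, $\infty$ included, are regular.
\end{Tm}

Solutions have at most polynomial growth at a regular singular point. So if such an $f$ extends to an entire function, it is a polynomial.

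Fix a rational system with $\HH\neq0$, and write $K_n=K(P_n)$. Choose $x_0\in\R^N$, $|x_0|\leq1$, at which none of the countably many nonzero polynomials $\Delta^kP_n$ vanishes. Set $\mu_{n,k}=\mu_k(P_n;x_0)$, and $\mu_{n,k}=0$ if an index is negative. Then
\[
\Sigma=\{(n,k):\mu_{n,k}\neq0\}=\{(n,k):P_n\neq0,\ 0\leq k\leq K_n\}.
\]
Note that $\kappa$ is finite, by \eqref{size}.

\begin{Tm}\label{edge}
The number $\kappa$ is rational, and there is a constant $K_*$ such that
\begin{equation}\label{line}
K_n\leq\kappa n+K_*\quad\text{for all }n.
\end{equation}
If $\kappa>0$, there are $\beta\in\R$ and $\delta>0$ such that, for infinitely many $n$,
\begin{equation}\label{attained}
K_n=\kappa n+\beta\qquad\text{and}\qquad|\mu_{n,K_n}|\geq\delta^n.
\end{equation}
\end{Tm}

{\bf Proof:} Let $M(\zeta,s)=\sum_{n,k}\mu_{n,k}\zeta^ns^k$.

\step{1}{The function $M$ is an integral of the type considered in Theorem \ref{regular}.}

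Let $\Gamma_0$ be the $N$-cycle $y=\tau\theta$, where $|\tau-1|=1/2$ and $\theta\in S$. On $\Gamma_0$ we have $y\cdot y=\tau^2$, and $dy=dy_1\wedge\cdots\wedge dy_N$ is a constant multiple of $\tau^{N-1}d\tau\,d\sigma(\theta)$. Taking the residue at $\tau=1$, we find a constant $c_N$ such that
\[
\int_SF\,d\sigma=c_N\int_{\Gamma_0}\frac{F(y)}{y\cdot y-1}\,dy
\]
for all polynomials $F$. Let $r$ range over a bounded set. Since $q(0,z)=1$, for small $\zeta$ the function $q(\zeta,x_0+ry)$ has no zero on $\Gamma_0$, and the series $\sum\zeta^nP_n(x_0+ry)$ converges uniformly there. By \eqref{pizzetti},
\begin{equation}\label{period}
M(\zeta,r^2)=c_N\int_{\Gamma_0}\frac{\HH(\zeta,x_0+ry)}{y\cdot y-1}\,dy .
\end{equation}

\step{2}{There are a finite nonempty set $T\subset\mathbb Z^2$ and an integer $n_0\geq0$ with the following property. If $v=(n,k)\in\Sigma$, $n>n_0$ and $e\in T$, then $v+e-e'\in\Sigma$ for some $e'\in T\setminus\{e\}$.}

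Let $\vartheta=\zeta\,\partial/\partial\zeta$. By \eqref{period} and Theorem \ref{regular}, for each $s\in\C$ there is a $D$ such that the series $\zeta^i\vartheta^jM(\zeta,s)$, $0\leq i,j\leq D$, are linearly dependent. One value of $D$ serves for infinitely many $s$. The Taylor coefficients in $\zeta$ of these series form a matrix with $(D+1)^2$ columns and entries in $\C[s]$. Its maximal minors have infinitely many zeros, and so vanish identically. The series are therefore dependent over $\C[s]$, that is,
\[
\sum_{e=(i,j)\in T}\zeta^is^jc_e(\vartheta)M=0
\]
for a finite nonempty set $T$ and nonzero polynomials $c_e$. Let $n_0$ exceed all real zeros of the $c_e$. In this identity, the coefficient of the monomial with exponent $v+e$ contains the nonzero term $c_e(n)\mu_v$. It must contain another nonzero term, and this is a multiple of some $\mu_{v+e-e'}$ with $e'\neq e$.

\step{3}{Inequality \eqref{line} holds with $K_*=\max_{n\leq n_0}K_n$.}

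For $\gamma\geq0$ let $L_\gamma(n,k)=k-\gamma n$. If $\gamma$ is irrational, $L_\gamma$ has a unique maximum point $e$ in $T$. With this choice of $e$, Step 2 gives:
\begin{quote}
$(*)$ From each point of $\Sigma$ where $L_\gamma>K_*$ one can move, by a vector of $T-T$, to a point of $\Sigma$ where $L_\gamma$ is strictly larger.
\end{quote}
Indeed, $L_\gamma(n,k)>K_*$ implies $n>n_0$. If $\gamma>\kappa$, then $L_\gamma$ attains its maximum on $\Sigma$. For irrational $\gamma$, $(*)$ shows that this maximum is at most $K_*$. We let $\gamma$ decrease to $\kappa$.

\step{4}{If $\kappa>0$, then $\kappa$ is rational, and some line of slope $\kappa$ contains infinitely many points of $\Sigma$.}

Take an irrational $\gamma\in(0,\kappa)$ so close to $\kappa$ that, for $v$ in the finite set $T-T$, $L_\gamma(v)>0$ implies $L_\kappa(v)\geq0$. The function $L_\gamma$ is not bounded above on $\Sigma$. By $(*)$ there is an infinite sequence in $\Sigma$, with increments in $T-T$, along which $L_\gamma$ increases strictly. Along this sequence $L_\kappa$ does not decrease, and it is bounded by \eqref{line}. Its increments take finitely many values, so it is eventually constant. Thus $L_\kappa$ vanishes on a nonzero integer vector, and both claims follow.

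\step{5}{If $\kappa>0$, then \eqref{attained} holds.}

Write $\kappa=b/a$ with positive integers $a,b$. On $\Sigma$ the integer $ak-bn$ is bounded above. Let $c$ be the largest value which it takes infinitely often. Only finitely many points of $\Sigma$ satisfy $ak-bn>c$. Hence $k=K_n$ at all but finitely many points of $\Sigma$ on the line $ak-bn=c$. For small $t$,
\[
f(t)=\sum_{ak-bn=c}\mu_{n,k}t^n=\frac1{2\pi i}\int_{|w|=1}M(tw^{-2b},w^{2a})\,\frac{dw}{w^{2c+1}}.
\]
By \eqref{period} with $r=w^a$, Theorem \ref{regular} applies to $f$, with the cycle $\{|w|=1\}\times\Gamma_0$. The series $f$ has infinitely many nonzero coefficients, so it is not entire. Its radius of convergence is therefore finite, which gives \eqref{attained} with $\beta=c/a$.\qed

\section{BIBO stability of the sample systems}

We recall the Remez inequality in several variables. If $E\subset\R^N$ is bounded and has positive Lebesgue measure, there is a constant $C_E$ such that
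\begin{equation}\label{remez}
\|Q\|\leq C_E^{\deg Q}\sup_E|Q|
\end{equation}
for all polynomials $Q$. The inequality of \cite{BG} bounds $Q$ on a real cube containing $E$, and Bernstein's growth estimate, applied in each variable, passes from the cube to the polydisk.\medskip

{\bf Proof of Theorem \ref{main}:} We may assume $\HH\neq0$. The system is polyharmonic if and only if the sequence $(K_n)$ is bounded. So $(a)$ follows from Theorem \ref{edge}.

Let $\kappa>0$. By \eqref{inverse}, $h_n=\widetilde P_n(\xi)$. Combining \eqref{size}, \eqref{upper}, \eqref{line} and Stirling's formula, we get $\|\widetilde P_n\|\leq C_1^{n+1}(n!)^\kappa$. In view of \eqref{growth}, the upper limit in $(b)$ is finite for every value of $\xi$.

Next, \eqref{lower} at $x_0$, together with \eqref{size} and \eqref{attained}, gives a $\delta_1>0$ such that
\begin{equation}\label{big}
\|\widetilde P_n\|\geq\delta_1^n(n!)^\kappa\quad\text{for infinitely many }n.
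\end{equation}
Suppose that the upper limit in $(b)$ is zero with positive probability. By Egorov's theorem, $(|\widetilde P_n(x)|/(n!)^\kappa)^{1/n}$ tends to zero uniformly on a bounded set $E\subset\R^N$ of positive measure. Since $\deg\widetilde P_n=O(n)$, \eqref{remez} shows that $(\|\widetilde P_n\|/(n!)^\kappa)^{1/n}\to0$. This contradicts \eqref{big}, and $(b)$ is proved.

Finally let $\kappa=0$. Then
\[
\widetilde\HH=\sum_n\zeta^n\widetilde P_n=e^{-\Delta/2}\HH
\]
is a finite linear combination of derivatives of $\HH$. It is a rational function, and its reduced denominator $q_1$ divides a power of $q$. It is polyharmonic, and $\HH=e^{\Delta/2}\widetilde\HH$ is also a finite sum. So $q$ divides a power of $q_1$, and $q$ and $q_1$ have the same zeros. By Lemma \ref{fatou} applied to $\widetilde\HH$, for almost every $x\in\R^N$ the poles of $\widetilde\HH(\cdot,x)$ are exactly the zeros of $q(\cdot,x)$. Theorem \ref{classical} now gives $(c)$. It also gives
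\begin{equation}\label{event}
\Omega_{\rm st}=\{\rho(\xi)<1\}\quad\text{up to a null set.}
\end{equation}
\qed\medskip

{\bf Proof of Theorem \ref{tri}:} By Proposition \ref{kond}, $\rho(0)<1$. If the system is not polyharmonic, Theorem \ref{main} shows that $(h_n)$ is almost surely unbounded. If it is polyharmonic, \eqref{event} and the continuity of $\rho$ give $\PP(\Omega_{\rm st})>0$. If this probability is $1$, then $\rho\leq1$ on $\R^N$. The coefficients of $q(\cdot,z)$ are then polynomials bounded on $\R^N$, and so are constant. Conversely, if the poles are nonrandom, $\HH$ is a polynomial in $z$. It is then polyharmonic, and $\rho\equiv\rho(0)<1$.\qed\medskip

For a nonrandom system $\Delta\HH=0$, and we recover Theorem \ref{classical}. Every positive rational number is a factorial exponent, since $\HH=(1-\zeta^az_1^{2b})^{-1}$ has $\kappa=b/a$.

For $\HH=(1-\zeta P)^{-1}$ with $P$ real of degree $d$, we have $\kappa=d/2$. Indeed, by \eqref{pizzetti}, for even $n$ the constant $\Delta^{dn/2}P^n$ is a positive multiple of the integral over $S$ of the $n$-th power of the leading form of $P$.

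For complex $P$ the exponent need not be a half-integer, and it can differ from the mean square exponent. Let $u=z_1+iz_2$, $v=z_1-iz_2$ and $P=u^2+v$. Then $\Delta=4\partial_u\partial_v$, so that $K(P^n)=\max_j\min(2j,n-j)$ and $\kappa=2/3$. On the other hand, the component of $h_n$ in the chaos of order $2n$ is $(\xi_1+i\xi_2)^{2n}$, and so $\E|h_n|^2\geq4^n(2n)!\geq(n!)^2$.

\section{Polyharmonic systems}

The poles of a polyharmonic system are severely restricted.

\begin{Pn}\label{eikonal}
If the system is polyharmonic, every irreducible factor $f$ of $q$ divides $\nabla f\cdot\nabla f$, and hence divides $\nabla q\cdot\nabla q$. Every nonvanishing analytic function $\la(z)$ on a connected open set such that $q(1/\la(z),z)=0$ satisfies
\begin{equation}\label{eik}
\nabla\la\cdot\nabla\la=0 .
\end{equation}
\end{Pn}

{\bf Proof:} Let $F=Uf^{-m}$, where $m\geq1$ and $U$ is a rational function with numerator and denominator prime to $f$. Then
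\[
\Delta F=m(m+1)\,U\,(\nabla f\cdot\nabla f)\,f^{-m-2}+\cdots,
\]
where the omitted terms have a pole of order at most $m+1$ along $f$. If $f$ does not divide $\nabla f\cdot\nabla f$, each application of $\Delta$ raises the order of the pole by exactly two, and no power of $\Delta$ annihilates $\HH$. If $q=fg$, then $\nabla q\equiv g\nabla f$ modulo $f$, which gives the claim on $q$.

Given $\la$, we have $f(1/\la(z),z)\equiv0$ for some irreducible factor $f$. Differentiation gives $\nabla f=\la^{-2}(\partial_\zeta f)\nabla\la$ at $\zeta=1/\la(z)$. Since $f$ is irreducible and involves $\zeta$, the factor $\partial_\zeta f$ is nonzero there for $z$ outside a proper algebraic set. This proves \eqref{eik}.\qed\medskip

On $\R^N$, \eqref{eik} says that the real and imaginary parts of $\la$ have orthogonal gradients of equal length. Such maps are called semiconformal, and those which are also harmonic are the harmonic morphisms; see \cite{BW}.

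\begin{Cy}
A rational system with random poles has $\kappa>0$ in each of the following cases:\\
$(a)$ $q$ depends on only one of the variables $z_j$.\\
$(b)$ All the modes are real on a nonempty open subset of $\R^N$.\\
$(c)$ $q$ divides a nonzero polynomial which has real coefficients and degree one in $z$.
\end{Cy}

Case $(b)$ covers Hermitian state matrices, and $(c)$ covers ARMA models with real, jointly Gaussian autoregressive coefficients.\medskip

{\bf Proof:} Suppose that the system is polyharmonic. Outside a proper algebraic set the modes are locally analytic and nonzero. In cases $(a)$ and $(b)$, \eqref{eik} makes them constant on an open set, so the poles are nonrandom.

In case $(c)$, let $qg=Q_0(\zeta)+\sum_{j\geq1}z_jQ_j(\zeta)$ with real polynomials $Q_j$. As $q$ depends on $z$, $g$ does not. Choose a real $\zeta$ with $g(\zeta)\neq0$ and $\sum_{j\geq1}Q_j(\zeta)^2>0$, and then $z$ with $q(\zeta,z)=0$. At this point $\nabla q\cdot\nabla q\neq0$, against Proposition \ref{eikonal}.\qed\medskip

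The condition of Proposition \ref{eikonal} is not sufficient. The system \eqref{parity} has $\HH=1/q$ with
\[
q=\zeta^2Q,\qquad Q=(z_1-\zeta^{-1})^2+z_2^2+\cdots+z_N^2.
\]
Its modes $z_1\pm i(z_2^2+\cdots+z_N^2)^{1/2}$ satisfy \eqref{eik} for every $N\geq2$. But
\[
\Delta Q^{-m}=2m(2m+2-N)\,Q^{-m-1},
\]
and so $\HH$ is polyharmonic if and only if $N$ is even and at least $4$. For these $N$ we have $\PP(\Omega_{\rm st})=\PP(|\xi|<1)$, and for the others $\PP(\Omega_{\rm st})=0$. The same parity underlies the theorem of Fueter and Sce in hypercomplex analysis \cite{Sc}.

For the first order system $y_n=a\lozenge y_{n-1}+u_n$, whose impulse response is the sequence of Wick powers $a^{\lozenge n}$, the condition is sufficient.

\begin{Tm}
Let $a$ be a polynomial in $\xi$, and let $P=\I(a)$. The following are equivalent:\\
$(a)$ $\limsup|a^{\lozenge n}|^{1/n}<\infty$ with positive probability.\\
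$(b)$ $\nabla P\cdot\nabla P=0$.\\
$(c)$ $a^{\lozenge n}=a^n$ for all $n$.
\end{Tm}

{\bf Proof:} By Theorem \ref{main} and Proposition \ref{eikonal}, applied to $(1-\zeta P)^{-1}$, $(a)$ implies $(b)$. Clearly $(c)$ implies $(a)$. Assume $(b)$. Then $P$ is harmonic, by a theorem of Ababou, Baird and Brossard \cite{ABB}. Here is a short proof, by the quasi-translation argument which goes back to Gordan and Noether. Let $P''$ be the Hessian matrix. Differentiating $(b)$ gives $P''\nabla P=0$, so the field $\nabla P$ is constant on its integral curves, and its flow is $z\mapsto z+t\nabla P(z)$. These maps are invertible for all $t\in\C$. The polynomial $t\mapsto\det(I+tP''(z))$ thus has no zero, and its linear coefficient $\Delta P(z)$ vanishes.

It follows that $\Delta P^n=nP^{n-1}\Delta P+n(n-1)P^{n-2}\nabla P\cdot\nabla P=0$. By \eqref{inverse}, $a^{\lozenge n}=P(\xi)^n$ for all $n$, which is $(c)$.\qed\medskip

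We next find the Gaussian perturbations of a state matrix which never cause factorial growth.

\begin{Tm}
Let $G=\sum_{j=1}^N\xi_jG_j$ with $G_j\in\C^{m\times m}$. The following are equivalent:\\
$(a)$ For every $A_0\in\C^{m\times m}$, the entries of $(A_0+G)^{\lozenge n}$ grow at most exponentially with positive probability.\\
$(b)$ The same holds with probability one.\\
$(c)$ $\E\big[(w^TGv)^2\big]=0$ for all $v,w\in\C^m$.
\end{Tm}

{\bf Proof:} Let $A(z)=A_0+\sum z_jG_j$ and $R=(I-\zeta A(z))^{-1}$. By Theorem \ref{main}, both $(a)$ and $(b)$ mean that the entries of $R$ are polyharmonic for every $A_0$.

Assume this, and take $A_0=vw^T$ with $w^Tv=1$. The simple eigenvalue $1$ of $A_0$ continues to an analytic eigenvalue $\la(z)$ of $A(z)$, with $\partial_j\la(0)=w^TG_jv$. The point $\zeta=1/\la(z)$ is a pole of the polyharmonic function ${\rm tr}\,R$. By \eqref{eik}, $\sum_j(w^TG_jv)^2=0$. Homogeneity and continuity extend this to all $v,w$, and $(c)$ holds.

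Conversely, polarization of $(c)$ gives $\E[G_{ab}G_{cd}+G_{ad}G_{cb}]=0$ for all indices. For $F=1/\det(I-\zeta A(z))$ we have
\[
\begin{split}
\Delta F&=\zeta^2F\sum_j\Big(({\rm tr}\,RG_j)^2+{\rm tr}\,(RG_jRG_j)\Big)\\
&=\zeta^2F\sum_{a,b,c,d}R_{ba}R_{dc}\,\E[G_{ab}G_{cd}+G_{ad}G_{cb}]=0 .
\end{split}
\]
The entries of $R$ are polynomial multiples of $F$. They are polyharmonic, since $\Delta^{k+1}(z_jU)=z_j\Delta^{k+1}U+2(k+1)\partial_j\Delta^kU$ for every $U$.\qed\medskip

Condition $(c)$ fails for every nonzero real $G$. It holds for the complex Ginibre ensemble. It also holds for the quaternionic Ginibre ensemble, which is made of independent blocks $\left(\begin{smallmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{smallmatrix}\right)$ with $\alpha,\beta$ independent standard complex Gaussian variables. Indeed, one block contributes $2w_1w_2v_1v_2(\E|\alpha|^2-\E|\beta|^2)=0$. In this last case $\E[G^2]\neq0$, so the Wick powers differ from the ordinary powers.

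\section{Feedback}

Let $h_0=0$, and close the loop in \eqref{system} by setting $u_n=v_n-cy_n$, where $c$ is a nonrandom gain. The transfer function from $v$ to $y$ is
\[
\HH_c=\frac{\HH}{1+c\HH}=\frac{p}{q_c},\qquad q_c=q+cp.
\]
This fraction is in lowest terms and $q_c(0,z)=1$, so the closed loop is a rational system. By Proposition \ref{kond}, if the plant is stable in a Kondratiev norm, so is the closed loop for all small $c$. No such small gain principle holds for the samples, even when the plant has a finite impulse response.

\begin{Tm}
Consider a rational system with $h_0=0$, in which the $h_n$ are real valued and at least one of them is not almost surely constant. Then, for all but finitely many $c\in\C$, the closed loop has a positive factorial exponent. In particular its impulse response is almost surely unbounded.
\end{Tm}

{\bf Proof:} The normalized fraction \eqref{pq} is unique, so $p$ and $q$ have real coefficients. The polynomial vector
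\[
W=q^2\nabla\HH=q\nabla p-p\nabla q=q_c\nabla p-p\nabla q_c
\]
is real and nonzero. Hence $W\cdot W$ is a nonzero polynomial, which does not depend on $c$. The polynomial $q_c$ is constant for at most one $c$. If $q_c$ is not constant and $\HH_c$ is polyharmonic, Proposition \ref{eikonal} shows that each irreducible factor of $q_c$ divides $W\cdot W$. For distinct values of $c$ the $q_c$ are coprime, because $p$ and $q$ are. Since $W\cdot W$ has finitely many irreducible factors, $\HH_c$ is polyharmonic for only finitely many $c$. We conclude with Theorem \ref{main}.\qed

\section{The continuous time case}

Consider the system $y(t)=\int_0^th(t-\tau)\lozenge u(\tau)\,d\tau$, where
\[
\I(h(t))=C(z)e^{tA(z)}B(z).
\]
We assume that the row $C$ and the column $B$ are polynomials, and that the matrix $A$ has degree at most one, so that the state matrix is Gaussian. Let $(h_n)$ and $\kappa$ be the impulse response and the factorial exponent of the discrete time system with transfer function $C(I-\zeta A)^{-1}B$. Here $\deg P_n\leq n+O(1)$. Hence $\kappa\leq1/2$ and, by \eqref{size}, $\E|h_n|^2\leq C_2^{n+1}n!$. The series
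\[
h(t)=\sum_{n=0}^\infty\frac{t^n}{n!}\,h_n
\]
therefore converges in $\mathcal W$. By Theorem \ref{main}, almost surely it converges for all $t\in\C$. We use this version of the process.

\begin{Tm}
Under these assumptions, if $\kappa=0$ then $h(\cdot,\w)$ is almost surely an exponential polynomial. If $\kappa>0$, it is almost surely an entire function of order $1/(1-\kappa)$ and of finite nonzero type. Thus the samples have finite dimensional realizations with probability one if $C(I-\zeta A)^{-1}B$ is polyharmonic, and with probability zero otherwise.
\end{Tm}

{\bf Proof:} If $\kappa=0$, the sequence $(h_n(\w))$ almost surely satisfies a linear recursion with constant coefficients, and so $h(\cdot,\w)$ satisfies a linear differential equation with constant coefficients. If $\kappa>0$, Theorem \ref{main} and Stirling's formula give, almost surely,
\[
0<\limsup_{n\to\infty}\ n^{1-\kappa}\,|h_n(\w)/n!|^{1/n}<\infty .
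\]
This is the classical condition for order $1/(1-\kappa)$ and finite nonzero type. The order exceeds one, so the function is not an exponential polynomial.\qed\medskip

The theorem concerns growth in the complex plane, and does not decide stability on the real half-line. For $B=C=1$ and $A=a_0+a_1z_1$ one has
\[
h(t)=\exp\big(t(a_0+a_1\xi_1)-a_1^2t^2/2\big).
\]
When $a_1\neq0$, this function is integrable on $[0,\infty)$ if $a_1$ is real, and unbounded if $a_1$ is imaginary. Take $a_1$ real and nonzero, and sample at the integers. We obtain a discrete time system with transfer function $(1-\zeta e^{a_0+a_1z_1})^{-1}$, which has a random pole and is almost surely BIBO stable. Rationality in the variables $z_j$ therefore cannot be dropped from Theorems \ref{main} and \ref{tri}.

\end{document}
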